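# A Short Proof That Transformers Learn Multiclass Classification In-Context: One Angle Controls Training and Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoon and Yun [2026] bound the test error of a max-margin linear transformer on multiclass Gaussian mixtures in terms of the stable rank of the class centers. We give a short, self-contained proof of their theorem, for both balanced and imbalanced prompts. One estimate on the angle between two random vectors handles every training constraint as well as the test task. Two elementary inequalities then replace the analysis of the KKT multipliers. The argument also gives a stronger bound: the logarithmic loss in the exponents disappears, and a test stable rank logarithmic in the number of classes suffices.

## 1 Introduction

In in-context learning (**ICL**), a trained model labels a query using the examples in its prompt. For one layer of linear attention, each class score is a bilinear form given by a learned matrix $W$. When tasks are rotation invariant, the test error can be controlled through $\mathrm{Tr}(W)/\|W\|_F$, which measures how well $W$ aligns with the identity.

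Yoon and Yun [2026] carry out this program for $K$ classes with anisotropic centers. Their proof, the only one we know, occupies their Appendices C–F. It establishes six families of estimates for training inner products and inserts them into the KKT expansion of $W$. It then begins a separate concentration analysis of four terms in the test margin.

**Our Contributions.** We prove their Theorems 3.1 and 3.3 in full by a more direct route.

- A single angle estimate serves for training and testing, with or without label imbalance (Lemma A.2).
- For $B$ training tasks in dimension $d$, we show that $\mathrm{Tr}(W)/\|W\|_F$ has exact order $\sqrt{d\wedge B}$, without introducing dual variables (Proposition 3.1).
- The resulting error bound is stronger than the original (Theorem 3.3).

### 1.1 Related Work

**In-context classification.** The max-margin analysis of this model, including the reduction to $\mathrm{Tr}(W)$ and $\|W\|_F$, is due to Frei and Vardi [2025] in the binary case. Magen and Vardi [2025] treat binary tasks that share a subspace. They obtain a square-root dependence on $B$, up to logarithms, and our exponent has the same shape as theirs. Both works use KKT multipliers, as do Yoon and Yun [2026]. From these papers we keep the signal-plus-noise representation of a prompt and the use of a multiple of the identity as a feasible point.

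**Concentration for random rotations.** Lemma A.1 is a form of the bilinear Hanson–Wright inequality of Yoon and Yun [2026, Lemma 4.2]; see also Götze and Sambale [2022]. We prove it directly by combining Gram–Schmidt with Jensen's inequality. That device comes from Tropp [2012], who uses it to compare convex functions of random frames and Gaussian matrices.

## 2 Preliminaries

The setting is that of Yoon and Yun [2026].

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\wedge,\vee$ for minimum and maximum. The stable rank of $D\ne0$ is $\mathrm{sr}(D)=\|D\|_F^2/\|D\|^2$. A Haar matrix is a uniformly random orthogonal matrix.

### 2.1 In-context Multiclass Classification

A prompt contains labeled inputs $x^{(1)},\dots,x^{(N)}\in\mathbb R^d$ and a query $x\in\mathbb R^d$. The model with parameter $W\in\mathbb R^{d\times d}$ predicts the class $k\in[K]$ with the largest score

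$$\hat\mu_k^\top Wx,\qquad\text{where}\quad \hat\mu_k=\frac1N\sum_{j\text{ of class }k}x^{(j)}.$$

### 2.2 Data Generation and Training Process

**Definition 2.1.** *A task is specified by a nonzero diagonal spectrum $D\in\mathbb R^{K\times d}$, class counts $S_1,\dots,S_K\ge1$, and a query class $k^\star$. Its centers are $\mu_k=VD^\top U^\top e_k$, where $U\in\mathbb O(K)$ and $V\in\mathbb O(d)$ are independent Haar matrices. The prompt has $S_k$ inputs of class $k$. Each input, and the query, equals its class center plus independent $\mathcal N(0,I_d)$ noise.*

Training uses $B$ independent tasks with spectrum $\Sigma$, with $S_\star\ge1$ examples per class and arbitrary query classes $k_\tau^\star$, $\tau\in[B]$. The test task is independent of these and has spectrum $\Lambda$ and arbitrary counts. Put $\sigma_1=\|\Sigma\|$ and $\lambda_1=\|\Lambda\|$.

### 2.3 Assumptions

Fix $\delta\in(0,1)$. We collect Assumptions 2.2–2.4 of Yoon and Yun [2026] in one statement.

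**Assumption 2.2.** *For constants $c_s\in(0,1]$ and $c_\sigma,C_K>0$,*

$$\mathrm{sr}(\Sigma)\ge c_sK,\qquad \sigma_1^2\ge c_\sigma d,\qquad d\ge K\ge3\vee C_K\log^2(B^2K^2/\delta).$$

As in their proof, $C_K$ is taken large enough to make the training data separable with high probability. Explicitly, we take

$$C_K\ge\frac1{c_s\gamma_0^2},\qquad \gamma_0:=\frac{1}{36\sqrt2\,\big(1+(c_sc_\sigma)^{-1/2}\big)^2}.$$

Remark C.1 shows that this loses nothing for their theorem. Constants $c,C>0$ depend only on the constants in Assumption 2.2.

## 3 Main Results

### 3.1 Alignment of the Max-Margin Solution

The theorem concerns the max-margin solution

$$W=\arg\min\Big\{\|A\|_F^2:\ (\hat\mu_{\tau,k_\tau^\star}-\hat\mu_{\tau,k})^\top Ax_\tau\ge1\ \text{ for all }\tau\in[B],\ k\ne k_\tau^\star\Big\}.$$

Yoon and Yun use a further hypothesis, their Assumption B.2, to identify $W$ with the limiting direction of gradient descent. The statements about $W$ below do not need it.

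**Proposition 3.1.** *Under Assumption 2.2, with probability at least $1-\delta$, the matrix $W$ exists and*

$$\frac{\gamma_0}{6}\sqrt{d\wedge B}\ \le\ \frac{\mathrm{Tr}(W)}{\|W\|_F}\ \le\ \sqrt{d\wedge B}.$$

### 3.2 Generalization via Stable Rank

For a test class $k\ne k^\star$, define

$$P_k=\mathbb P\big(\hat\mu_k^\top Wx\ge\hat\mu_{k^\star}^\top Wx\ \big|\ W\big),\qquad \psi=\frac{S_{k^\star}}{\sqrt{S_k^2+S_{k^\star}^2}}.$$

**Theorem 3.2** (Yoon and Yun [2026], Theorems 3.1 and 3.3). *Let Assumption 2.2 hold and let $\xi\ge\sqrt{1\vee d/B}$. With probability at least $1-\delta$ over training, the following bounds hold.*

*(i) For a balanced test prompt with $S$ examples per class,*

$$P_k\le C\exp\left(-c\Big(\frac{d\,\mathrm{sr}(\Lambda)}{\xi^2K}\wedge\frac{\sqrt d}{\xi}\wedge\mathrm{sr}(\Lambda)\Big)\frac{\mathrm{sr}(\Lambda)}K\right)+6\exp\left(-c\Big(\frac{\lambda_1\mathrm{sr}(\Lambda)}{\xi K}\wedge\sqrt{\frac{S\|\Lambda\|_F^4}{d\xi^2K^2}}\Big)\right).$$

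*(ii) For arbitrary test counts, $P_k\le Ce^{-cE_1}+6e^{-cE_2}$, where*

$$E_1=\Big(\frac{d\psi\,\mathrm{sr}(\Lambda)}{\xi^2K}\wedge\frac{\sqrt d}\xi\wedge\psi\,\mathrm{sr}(\Lambda)\Big)\frac{\psi\,\mathrm{sr}(\Lambda)}K,\qquad E_2=\frac{\lambda_1\psi\,\mathrm{sr}(\Lambda)}{\xi K}\wedge\frac{S_{k^\star}}{\sqrt{S_k+S_{k^\star}}}\frac{\|\Lambda\|_F^2}{\sqrt d\,\xi K}.$$

The original statements have confidence $1-6\delta$ and a specific $\xi$ of order $\frac dB\vee\log^2(B^2K^2/\delta)$. That value, defined in their Appendix D.2, is at least $1\vee d/B$, so it is covered here.

### 3.3 A Sharper Bound under Test Label Imbalance

We obtain Theorem 3.2 by weakening the following bound.

**Theorem 3.3.** *Let $R^2=\|\Lambda\|_F^2/K$. On the event of Proposition 3.1, for all test spectra, all counts and all $k\neq k^\star$,*

$$P_k\le6\exp\Big(-\frac{\psi^2\mathrm{sr}(\Lambda)}{128}\Big)+7\exp\left(-c\sqrt{1\wedge\frac Bd}\ \Big(\psi\sqrt d\ \wedge\ \psi R\ \wedge\ \frac{S_{k^\star}}{\sqrt{S_k+S_{k^\star}}}\frac{R^2}{\sqrt d}\Big)\right).$$

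## 4 Proof Sketch

Training constraints and test comparisons have the same form. For any task and any $k\ne k^\star$, define the *comparison pair*

$$a=\frac{N(\hat\mu_{k^\star}-\hat\mu_k)}{\sqrt{S_k^2+S_{k^\star}^2}},\qquad b=x.$$

The correct class beats class $k$ exactly when $a^\top Wb>0$. Lemma A.2 gives deterministic numbers $m,L$ such that, with high probability, $\langle a,b\rangle\ge m$ and $\|a\|\|b\|\le L$. The cosine of the angle between $a$ and $b$ is then at least $\gamma=m/L$.

For training, rescale $W$ so that the constraints read $a^\top Wb\ge1$. Since $I/m$ is feasible and $W$ has minimal norm, $\mathrm{Tr}(W)\ge m\|W\|_F^2$. Each constraint also forces $W$ to stretch the direction of its query by at least $1/L$. These directions are independent and uniform, so $\|W\|_F\gtrsim\sqrt{d\wedge B}/L$. Together the two inequalities give the alignment of $W$.

For testing, we condition on the angle. What remains is a uniformly random rotation, and Lemma A.1 bounds the probability that it makes $a^\top Wb$ nonpositive. Appendices A–C give the complete proof.

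## 5 Discussion

The table lists what replaces each part of the original argument.

| Step | Yoon and Yun [2026] | This paper |
|---|---|---|
| Random rotations | Truncation argument, and Lipschitz concentration on both components of $\mathbb O(K)$ | One application of Jensen's inequality |
| Training data | Six families of within-task and cross-task estimates | The angle lemma and the norm of a Gaussian matrix |
| Max-margin solution | KKT expansion and a bound on the sum of multipliers | Inequalities (3) and (4) |
| Test error | Four $W$-dependent terms, treated again under imbalance | The same angle lemma and one rotation |

The sharper bound also asks for less isotropy. Take $B\ge d$, a balanced prompt and $\epsilon\in(0,1/2)$. Summing Theorem 3.3 over $k$ gives misclassification probability at most $\epsilon$ once

$$\mathrm{sr}(\Lambda)\wedge\sqrt d\wedge R\ge C\log\frac K\epsilon\qquad\text{and}\qquad S\ge C\frac d{R^4}\log^2\frac K\epsilon .$$

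By comparison, Corollary 3.2 of Yoon and Yun [2026] requires $\mathrm{sr}(\Lambda)\ge C\sqrt{K\log(K/\epsilon)}$.

## 6 Conclusion and Future Directions

The multiclass generalization theorem follows from an angle estimate, the minimal-norm property of $W$, and rotation invariance. Our test analysis uses the crude inequality $\|W\|\le\|W\|_F$. A better estimate of $\|W\|$ would feed directly into Lemma A.1 and could improve the dependence on $\epsilon$.

## A Concentration for a Comparison Pair

Besides the scalar tail bound $\mathbb P(\mathcal N(0,1)\ge t)\le e^{-t^2/2}$ for $t\ge0$, we use two textbook facts.

**(G1)** If $g$ is a standard Gaussian vector, $H$ is a square matrix and $|\theta|\le1/(4\|H\|)$, then

$$\mathbb E\,e^{\theta(g^\top Hg-\mathrm{Tr}H)}\le e^{2\theta^2\|H\|_F^2}.$$

To see this, symmetrize and diagonalize $H$, and use $e^{-u}(1-2u)^{-1/2}\le e^{2u^2}$ for $|u|\le1/4$. Taking $H=I_d$ and $\theta=-1/4$ gives $\mathbb P(\|g\|\le\sqrt d/2)\le e^{-d/16}$.

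**(G2)** A $d\times n$ standard Gaussian matrix $G$ satisfies $\mathbb P(\|G\|>\sqrt d+\sqrt n+t)\le e^{-t^2/2}$ for $t\ge 0$ [Davidson and Szarek, 2001, Theorem II.13]. In particular, $\mathbb P(\|G\|>3\sqrt d)\le e^{-d/2}$ for $1\le n\le d$.

### A.1 Bilinear Forms under a Random Rotation

**Lemma A.1.** *Let $n\ge2$, let $v,w\in\mathbb R^n$ be unit vectors, and let $A\in\mathbb R^{n\times n}$ satisfy $T:=\langle v,w\rangle\mathrm{Tr}(A)>0$. For a Haar matrix $Q\in\mathbb O(n)$,*

$$\mathbb P\Big(\big|n\,(Qv)^\top A\,Qw-T\big|\ge\frac T2\Big)\le2\exp\left(-\frac1{128}\Big(\frac{T^2}{\|A\|_F^2}\wedge\frac T{\|A\|}\Big)\right).$$

*Proof.* Apply Gram–Schmidt to independent standard Gaussian vectors $g,h\in\mathbb R^n$, writing $g=ry$ and $h=\zeta y+r'y'$. The orthonormal pair $(y,y')$ is uniform. The variables $r\sim\chi_n$, $r'\sim\chi_{n-1}$ and $\zeta\sim\mathcal N(0,1)$ are independent of it and of each other. We have $\mathbb Er^2=n$, and the formula $\mathbb E\chi_j=\sqrt2\,\Gamma(\frac{j+1}2)/\Gamma(\frac j2)$ gives $\mathbb E\,rr'=n-1$.

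Set $\kappa=\langle v,w\rangle$ and $\beta=\frac n{n-1}\sqrt{1-\kappa^2}$. Then

$$\mathbb E\big[(\kappa g+\beta h)^\top Ag\ \big|\ y,y'\big]=n\big(\kappa y+\sqrt{1-\kappa^2}\,y'\big)^\top Ay\ \overset{d}{=}\ n\,(Qv)^\top A\,Qw.$$

The expression inside the expectation is a quadratic form in $(g,h)$ with matrix $\begin{pmatrix}\kappa A&0\\ \beta A&0\end{pmatrix}$. This matrix has trace $T$. Its operator and Frobenius norms are at most twice those of $A$, because $\kappa^2+\beta^2\le4$. Jensen's inequality and (G1) therefore give

$$\mathbb E\,e^{\theta(n(Qv)^\top AQw-T)}\le e^{8\theta^2\|A\|_F^2}\qquad\text{for }|\theta|\le\frac1{8\|A\|}.$$

Take $\theta=\pm\frac1{32}\big(T/\|A\|_F^2\wedge1/\|A\|\big)$. By Markov's inequality, each tail has probability at most $e^{-|\theta|T/4}$. $\square$

### A.2 The Angle of a Comparison Pair

Consider any task with spectrum $D$ and any $k\ne k^\star$. Define $\psi$ from its counts as in Section 3.2, and put

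$$R^2=\frac{\|D\|_F^2}K,\qquad s^2=\frac{S_k+S_{k^\star}}{S_k^2+S_{k^\star}^2}\le1,$$

$$m=\frac{\psi R^2}4,\qquad L=9(R+s\sqrt d)(R+\sqrt d),\qquad \gamma=\frac mL\le\frac1{36}.$$

Let $v=(S_{k^\star}e_{k^\star}-S_ke_k)/\sqrt{S_k^2+S_{k^\star}^2}$, a unit vector with $\langle v,e_{k^\star}\rangle=\psi$. After summing the noise within each class, the comparison pair of Section 4 becomes

$$a=p+sz,\quad b=q+z',\qquad p=VD^\top U^\top v,\quad q=VD^\top U^\top e_{k^\star}.\tag{1}$$

Here $z,z'$ are standard Gaussian and $U,V,z,z'$ are independent. In particular, $(Qa,Qb)$ has the same law as $(a,b)$ for every $Q\in\mathbb O(d)$.

**Lemma A.2.** *With probability at least $1-6e^{-\psi^2\mathrm{sr}(D)/128}-4e^{-\gamma^2d}$,*

$$\langle a,b\rangle\ge m\qquad\text{and}\qquad\|a\|\,\|b\|\le L.\tag{2}$$

*Proof.* The matrix $A=DD^\top$ satisfies $\mathrm{Tr}(A)=KR^2$ and $\mathrm{Tr}(A)^2/\|A\|_F^2\ge\mathrm{Tr}(A)/\|A\|=\mathrm{sr}(D)$. Apply Lemma A.1 with $Q=U^\top$ to the pairs $(v,e_{k^\star})$, $(v,v)$ and $(e_{k^\star},e_{k^\star})$. Except with probability $6e^{-\psi^2\mathrm{sr}(D)/128}$,

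$$\langle p,q\rangle\ge2m,\qquad\|p\|^2\vee\|q\|^2\le\tfrac32R^2.$$

By (G2), $\|z\|\vee\|z'\|\le3\sqrt d$ except with probability $2e^{-d/2}\le2e^{-\gamma^2d}$. On these events, $\|a\|\le3(R+s\sqrt d)$ and $\|b\|\le3(R+\sqrt d)$. Hence $\|a\|\|b\|\le L$, and both $\|p\|$ and $s\|b\|$ are at most $\omega:=L/(3\sqrt d)$.

Now write

$$\langle a,b\rangle=\langle p,q\rangle+\langle p,z'\rangle+\langle sb,z\rangle.$$

The vector $z'$ is independent of $p$, and $z$ is independent of $b$. By the scalar Gaussian tail bound, each of the events

$$\{\|p\|\le\omega,\ \langle p,z'\rangle<-m/2\},\qquad\{s\|b\|\le\omega,\ \langle sb,z\rangle<-m/2\}$$

has probability at most $e^{-m^2/(8\omega^2)}\le e^{-\gamma^2d}$. Excluding these as well gives $\langle a,b\rangle\ge m$. $\square$

## B Analysis of the Max-Margin Solution

*Proof of Proposition 3.1.* All training pairs $(a_{\tau,k},b_\tau)$ share the same normalization and the same $m,L,\gamma$. They have $\psi=1/\sqrt2$, $s\le1$ and $R^2=\sigma_1^2\,\mathrm{sr}(\Sigma)/K\ge c_sc_\sigma d$, so $\gamma\ge\gamma_0$. The claim is invariant under positive scaling. We may therefore take $W$ to be the point of least Frobenius norm in the closed convex set

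$$\mathcal F=\{A:\ a_{\tau,k}^\top Ab_\tau\ge1\text{ for all }\tau\in[B],\ k\ne k_\tau^\star\}.$$

**The training event.** Let $n=d\wedge B$, and let $Y$ be the $d\times n$ matrix with columns $y_\tau=b_\tau/\|b_\tau\|$, $\tau\le n$. These columns are independent and uniform on the sphere, so $Y$ is distributed as a Gaussian matrix with normalized columns. By (G1) and (G2), $\|Y\|\le3\sqrt d/(\sqrt d/2)=6$ except with probability $e^{-d/2}+ne^{-d/16}$.

We require this bound, together with (2) for all $B(K-1)$ training pairs. Put $\ell=\log(B^2K^2/\delta)>2$, so that $\gamma_0^2c_sK\ge\ell^2\ge2\ell$. Since $d\ge K$ and $\gamma_0^2\le1/256$, the total failure probability is at most

$$10BK\,e^{-\gamma_0^2c_sK}\le10BK\,e^{-2\ell}\le\delta.$$

The rest of the proof is deterministic.

**The trace.** By (2), $I/m\in\mathcal F$, so $W$ exists and is unique. The segment from $W$ to $I/m$ lies in $\mathcal F$. Minimality gives $\langle W,I/m-W\rangle_F\ge0$, that is,

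$$\mathrm{Tr}(W)\ge m\|W\|_F^2.\tag{3}$$

**The norm.** For $\tau\le n$, any one constraint of task $\tau$ gives $1\le a_{\tau,k}^\top Wb_\tau\le L\|Wy_\tau\|$. Squaring and summing,

$$n\le L^2\|WY\|_F^2\le36L^2\|W\|_F^2.\tag{4}$$

Combining (3) and (4) yields $\mathrm{Tr}(W)/\|W\|_F\ge m\|W\|_F\ge\gamma_0\sqrt n/6$.

For the upper bound we use a standard rank argument (cf. Tarzanagh et al. [2023, Lemma 1]). Let $\Pi$ be the orthogonal projection onto the span of $b_1,\dots,b_B$. Then $W\Pi\in\mathcal F$ and $\|W\Pi\|_F\le\|W\|_F$, so $W=W\Pi$. Thus $W$ has rank at most $n$, and $\mathrm{Tr}(W)\le\sqrt n\,\|W\|_F$. $\square$

## C Proofs of Theorems 3.3 and 3.2

*Proof of Theorem 3.3.* Fix $W$ as in Proposition 3.1. Let $(a,b)$ be the test pair, with parameters $s,\gamma$ as in Appendix A.2, and set $t=\gamma\,\mathrm{Tr}(W)/\|W\|_F$. By rotation invariance, for an independent Haar matrix $Q$,

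$$P_k=\mathbb P\big((Qa)^\top W\,Qb\le0\big).$$

Condition on a pair $(a,b)$ satisfying (2). The unit vectors $a/\|a\|$ and $b/\|b\|$ have inner product at least $\gamma$. Since $\|W\|\le\|W\|_F$, Lemma A.1 bounds the conditional probability by $2e^{-(t^2\wedge t)/128}$.

Add the failure probability from Lemma A.2. Using $\gamma^2d\ge t^2$ and $t^2\wedge t\ge t-\frac14$, we get

$$P_k\le6e^{-\psi^2\mathrm{sr}(\Lambda)/128}+6e^{-(t^2\wedge t)/128}\le6e^{-\psi^2\mathrm{sr}(\Lambda)/128}+7e^{-t/128}.$$

Finally, $s\le1$ gives $L\le36(R^2\vee R\sqrt d\vee sd)$. By Proposition 3.1,

$$t\ge\frac{\gamma_0}{864}\sqrt{1\wedge\frac Bd}\ \Big(\psi\sqrt d\wedge\psi R\wedge\frac\psi s\frac{R^2}{\sqrt d}\Big).$$

Since $\psi/s=S_{k^\star}/\sqrt{S_k+S_{k^\star}}$, this is the claimed bound. $\square$

*Proof of Theorem 3.2.* We have $\mathrm{sr}(\Lambda)\le K$, and hence $R=\lambda_1\sqrt{\mathrm{sr}(\Lambda)/K}\ge\lambda_1\mathrm{sr}(\Lambda)/K$. It follows that

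$$\psi^2\mathrm{sr}(\Lambda)\wedge\frac{\psi\sqrt d}\xi\ge E_1,\qquad\frac{\psi R}\xi\wedge\frac{S_{k^\star}}{\sqrt{S_k+S_{k^\star}}}\frac{R^2}{\xi\sqrt d}\ge E_2.$$

As $\sqrt{1\wedge B/d}\ge1/\xi$, Theorem 3.3 gives $P_k\le13e^{-2c(E_1\wedge E_2)}$ for some $c>0$. A probability is at most its square root, so

$$P_k\le4e^{-c(E_1\wedge E_2)}\le4e^{-cE_1}+6e^{-cE_2}.$$

This proves (ii). For a balanced prompt, $\psi=1/\sqrt2$ and $S_{k^\star}/\sqrt{S_k+S_{k^\star}}=\sqrt{S/2}$. Then $E_1$ and $E_2$ are at least half of the corresponding expressions in (i), and halving $c$ proves (i). $\square$

**Remark C.1.** The size of $C_K$ was used only to ensure $\gamma_0^2c_sK\ge2\ell$. Suppose Assumption 2.2 holds with an arbitrary $C_K>0$ and this inequality fails. Then $C_K\ell^2\le K<2\ell/(\gamma_0^2c_s)$, so $\ell$ and $K$ are bounded by constants. The first exponent in each part of Theorem 3.2 is at most $cK$ in absolute value. After enlarging $C$, both bounds therefore hold trivially, for every matrix $W$.
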